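# Multiple search direction conjugate gradient method: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the main convergence theorem of Gu, Liu, Mo and Chi for the MSD-CG method [*Int. J. Comput. Math.*, **81** (2004), 1289–1307]. For a symmetric positive definite matrix with condition number $\kappa$, each step in exact arithmetic multiplies the energy norm of the error by at most $(\kappa-1)/(\kappa+1)$. The proof applies one orthogonal projection to one Richardson step. It needs neither the Kantorovich inequality nor a rank assumption, and it avoids an incorrect step in the original argument.

*Keywords*: Linear systems; Conjugate gradient-type method; Orthogonal projection; Rate of convergence

*AMS Subject Classification*: 65F10

*C.R. Category*: G1.3

## 1 SOME PRELIMINARIES

Gu, Liu, Mo and Chi introduced the multiple search direction conjugate gradient (MSD-CG) method in Ref. [3] and analysed it in Ref. [4]. Their main result, Theorem 2.2 of Ref. [4], is that the method obeys the steepest descent error bound. This section states the method and the two elementary facts from which we derive that bound. No result of Refs. [3, 4] is used.

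*Basic assumption* The matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and arithmetic is exact.

Write $(u,v)_A=u^{\mathrm T}Av$ and $\|v\|_A=(v,v)_A^{1/2}$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$, and put

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad q=\frac{\kappa-1}{\kappa+1}.$$

An approximation $x^k$ to $x^*=A^{-1}b$ has error $e^k=x^*-x^k$ and residual $r^k=b-Ax^k=Ae^k$.

Partition $\{1,\dots,n\}$ into $L$ subdomains, and let $T_l$ be the coordinate projection onto the $l$th one, so that $T_1+\dots+T_L=I$. The method keeps one direction $p_l^k$ for each subdomain. Set

$$P_k=[p_1^k,\dots,p_L^k],\qquad \mathbb P_k=\operatorname{Range}(P_k),\qquad C_k=P_k^{\mathrm T}AP_k.$$

Starting from any $x^0$ and from $p_l^0=T_lr^0$, it computes, for $k=0,1,\dots$,

$$C_k\alpha^k=P_k^{\mathrm T}r^k,\qquad x^{k+1}=x^k+P_k\alpha^k, \tag{1}$$

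$$C_k\beta^k=-P_k^{\mathrm T}Ar^{k+1},\qquad p_l^{k+1}=T_lr^{k+1}+\beta_l^kp_l^k\quad(1\le l\le L). \tag{2}$$

These recurrences are restated here without access to the text of Ref. [3]. They agree with the formulas in Ref. [4]. They also agree with the updates of the MSDO-CG method of Grigori, Moufawad and Nataf [2], which adds an $A$-orthonormalization to MSD-CG (see Sec. 2.2 of Ref. [6]).

Let $S_k$ be the $A$-orthogonal projector onto $\mathbb P_k$. By Pythagoras' theorem, $S_kv$ is the point of $\mathbb P_k$ nearest to $v$ in the $A$-norm, and $\|(I-S_k)v\|_A\le\|v\|_A$.

LEMMA 1.1 *Under the basic assumption, $C_k\gamma=P_k^{\mathrm T}Av$ if and only if $P_k\gamma=S_kv$.*

*Proof* Both equations say that $v-P_k\gamma$ is $A$-orthogonal to the columns of $P_k$. ■

In particular, the small systems in Eqs. (1) and (2) are always solvable. Ref. [4] assumes that every $P_k$ has full column rank. We drop this assumption and allow any solutions when $C_k$ is singular.

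LEMMA 1.2 *Under the basic assumption, if $\omega=2/(\lambda_{\max}+\lambda_{\min})$, then $\|(I-\omega A)v\|_A\le q\|v\|_A$ for all $v$.*

*Proof* Every eigenvalue $\lambda_i$ of $A$ satisfies $|1-\omega\lambda_i|\le q$. In an orthonormal eigenbasis, therefore, $\sum_i\lambda_i(1-\omega\lambda_i)^2v_i^2\le q^2\sum_i\lambda_iv_i^2$. ■

## 2 CONVERGENCE OF THE MSD-CG METHOD

We first prove the main theorem, and then treat the variant in which the small systems are solved approximately. In both cases we use the summed direction

$$d^k=p_1^k+\dots+p_L^k\in\mathbb P_k.$$

THEOREM 2.1 *Under the basic assumption, for every partition, every $x^0$ and every $k\ge0$, the MSD-CG method satisfies*

$$\|e^{k+1}\|_A\le\min_{\omega\in\mathbb R}\|e^k-\omega r^k\|_A\le q\|e^k\|_A. \tag{3}$$

*Consequently the method converges, and*

$$\|e^{k+1}\|_A\le\left(\frac{\kappa-1}{\kappa+1}\right)^{k+1}\|e^0\|_A. \tag{4}$$

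*Proof* Sum the direction updates in Eq. (2) over $l$. Lemma 1.1, applied to the two small systems, gives

$$e^{k+1}=(I-S_k)e^k,\qquad d^{k+1}=r^{k+1}+P_k\beta^k=(I-S_k)r^{k+1}.$$

Thus the projector $I-S_{k-1}$ fixes $e^k$ and maps $r^k$ to $d^k$. This also holds for $k=0$ if we put $S_{-1}=0$. For every real $\omega$ we have $\omega d^k\in\mathbb P_k$, so

$$\|e^{k+1}\|_A\le\|e^k-\omega d^k\|_A=\|(I-S_{k-1})(e^k-\omega r^k)\|_A\le\|e^k-\omega r^k\|_A. \tag{5}$$

Since $e^k-\omega r^k=(I-\omega A)e^k$, Lemma 1.2 gives Eq. (3), and Eq. (4) follows. ■

*Remark 1* Equation (4) is Theorem 2.2 of Ref. [4], with the same constant and without the rank assumption. The proof there asserts that $r^k\in\mathbb P_k$, computes an exact line search, and invokes the Kantorovich inequality. The inclusion $r^k\in\mathbb P_k$ is false in general, as Sec. 4 shows. Equation (5) needs only that a projection of $r^k$ lies in $\mathbb P_k$.

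*Remark 2* The conjugacy of $d^k$ to $\mathbb P_{k-1}$ is part of the design of the method [3]. The idea of comparing a CG-type step with a steepest descent step appears in Golub and Ye [1]. Lemma 1.2 is the classical estimate for Richardson's iteration [7], and Knyazev and Lashuk already use it in place of the Kantorovich inequality (Lemma 2.2 of Ref. [5]).

Ref. [5] contains the closest correct argument known to us. It treats flexible CG methods with one new direction per step. It establishes orthogonality relations by induction, deduces that the new error is optimal over the new and retained directions, and then bounds an angle. The simplification here is the equality in Eq. (5). It replaces those steps, works for any $L$, and requires no orthogonality between $e^{k+1}$ and $\mathbb P_{k-1}$.

*Remark 3* Since $q^2\le q\le1-1/\kappa$, Eq. (4) implies, with spectral matrix norms,

$$\|e^{k+1}\|_A\le\left(1-\frac1{\|A^{-1}\|\,\|A\|}\right)^{(k+1)/2}\|e^0\|_A.$$

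Theorem 2.1 of Ref. [4] prints this bound with $\|A^{-1/2}\|$ in place of $\|A^{-1}\|$. That version cannot hold in general. Replacing $(A,b)$ by $(tA,tb)$ with $t>0$ leaves the iterates unchanged and multiplies $\|A^{-1/2}\|\,\|A\|$ by $\sqrt t$. Making this product equal to $1$ would force $e^1=0$.

The GIPF-CG method of Refs. [3, 4] uses the updates in Eqs. (1) and (2) with approximate solutions $\alpha^k,\beta^k$ of the small systems. Let $\alpha_*^k,\beta_*^k$ be exact solutions of the same systems, and write $\|\gamma\|_{C_k}=\|P_k\gamma\|_A$. The following supplement is independent of Theorem 2.1.

THEOREM 2.2 *Under the basic assumption, suppose that for some $\eta\in[0,1)$ and all $k$,*

$$\|\alpha^k-\alpha_*^k\|_{C_k}\le\eta\|\alpha_*^k\|_{C_k},\qquad \|\beta^k-\beta_*^k\|_{C_k}\le\|\beta_*^k\|_{C_k}. \tag{6}$$

*Then the GIPF-CG method converges, and with $c=(1-\eta^2)/(5\kappa^2)$,*

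$$\|e^{k+2}\|_A^2\le(1+c)^{-1}\|e^k\|_A^2.$$

*Proof* Put $s_k=\|S_ke^k\|_A$, and abbreviate $e^{k+1},r^{k+1},d^{k+1}$ to $e,r,d$. Lemma 1.1 gives $P_k\alpha_*^k=S_ke^k$ and $P_k\beta_*^k=-S_kr$. Hence we have the $A$-orthogonal decompositions

$$e=(I-S_k)e^k+P_k(\alpha_*^k-\alpha^k),\qquad d=(I-S_k)r+P_k(\beta^k-\beta_*^k).$$

By Eq. (6), the first yields $\|S_ke\|_A\le\eta s_k$ and

$$(1-\eta^2)s_k^2\le\|e^k\|_A^2-\|e^{k+1}\|_A^2. \tag{7}$$

The second yields $\|d\|_A\le\|r\|_A\le\lambda_{\max}\|e\|_A$. Since $d\in\mathbb P_{k+1}$ and $r-d\in\mathbb P_k$,

$$\lambda_{\min}\|e\|_A^2\le(e,r)_A=(S_{k+1}e,d)_A+(S_ke,r-d)_A\le(s_{k+1}+2s_k)\lambda_{\max}\|e\|_A.$$

Therefore $\|e\|_A^2\le5\kappa^2(s_k^2+s_{k+1}^2)$. Using Eq. (7) at steps $k$ and $k+1$, we obtain

$$c\|e^{k+2}\|_A^2\le c\|e^{k+1}\|_A^2\le\|e^k\|_A^2-\|e^{k+2}\|_A^2.\qquad\blacksquare$$

*Remark 4* Theorem 2.3 of Ref. [4] states convergence of GIPF-CG without an explicit accuracy condition, although its proof imposes a relative tolerance on $\alpha^k$. Some condition is necessary, since the choice $\alpha^k=0$ makes no progress. We claim convergence only under Eq. (6).

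## 3 CONSISTENCY OF THE MSD-CG METHOD

An iteration is completely consistent with $Ax=b$ if it stays at the solution once it reaches it, and if any convergent sequence of its iterates has the solution as its limit (see Ref. [7]). The convergence and consistency statements in Theorems 3.2 and 3.3 of Ref. [4] now follow at once.

THEOREM 3.1 *Under the basic assumption, the MSD-CG method converges from every $x^0$ and is completely consistent with $Ax=b$.*

*Proof* If $e^m=0$, then Eq. (3) gives $e^k=0$ for all $k\ge m$. By Eq. (4), $x^k\to x^*$ for every $x^0$. ■

*Remark 5* Ref. [4] reaches these conclusions through its Theorem 3.1, which asserts that $E_k=(I-S_k)\cdots(I-S_0)$ tends to zero in norm. Equation (4) gives $E_ke^0\to0$, but the projectors depend on $e^0$, and the operator statement is false in general.

To see this, take any run of the method and replace $A,T_l,b,x^0$ by $\operatorname{diag}(A,A)$, $\operatorname{diag}(T_l,T_l)$, $(b,0)$, $(x^0,0)$. The new directions are $(p_l^k,0)$, so the rank of each $P_k$ is unchanged. Every new projector annihilates all vectors $(0,v)$. Hence every new $E_k$ fixes these vectors and has energy norm $1$.

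## 4 A NUMERICAL EXAMPLE

For any $\kappa>1$, take

$$A=\operatorname{diag}(1,\kappa,1,\kappa),\qquad b=(1,1,1,1)^{\mathrm T},\qquad x^0=0,$$

with subdomains $\{1,2\}$ and $\{3,4\}$. Then $C_0=(1+\kappa)I$, and Eqs. (1) and (2) give

$$\alpha_1^0=\alpha_2^0=\frac2{1+\kappa},\qquad r^1=q(1,-1,1,-1)^{\mathrm T},\qquad\beta_1^0=\beta_2^0=q^2.$$

Since $\|e^k\|_A^2=(r^k)^{\mathrm T}A^{-1}r^k$, we have $\|e^1\|_A=q\|e^0\|_A$. So the one-step constant in Eq. (3) cannot be lowered.

The next directions are

$$p_1^1=q(q+1,\,q-1,\,0,\,0)^{\mathrm T},\qquad p_2^1=q(0,\,0,\,q+1,\,q-1)^{\mathrm T}.$$

Both $P_0$ and $P_1$ have full column rank. However, $(1,-1)$ is not a multiple of $(q+1,q-1)$, so $r^1\notin\mathbb P_1$, as claimed in Remark 1.

## 5 CONCLUSION

For an SPD matrix, the two small systems of the MSD-CG method apply the same $A$-orthogonal projection, one to the error and the other to the new residual. The next search space therefore contains a correction whose error is a projected Richardson error. Since the projection cannot increase the energy norm, the steepest descent bound follows in exact arithmetic for every partition, with no condition on the rank of the search directions.
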